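# BALANCED BISUBMODULAR POLYHEDRA ARE WITHIN A LOGARITHMIC FACTOR OF REFLECTED GENERALIZED POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** A bisubmodular system $(\mathcal F,f)$ on a set of $n\ge2$ elements is balanced if $\mathcal F$ contains two opposite orthants. This holds whenever its polyhedron $P$ is bounded. Ando, Fujishige and Naitoh showed that the polyhedron of a balanced system is the convex hull of at most $2^n$ reflected base polyhedra.

We ask how well a single base polyhedron can describe $P$. We prove that every balanced system admits a reflected generalized polymatroid $Q$ and a vector $t$ such that
$$P\subseteq Q\subseteq \lambda P+t,\qquad \lambda=O(\log n).$$
If $P$ is also centrally symmetric, we can take $\lambda=2$, which is optimal. No constant suffices in general: for systems defined by signed hypergraphs the worst factor is $\Theta(\sqrt{\log n})$. We also show that, for every balanced system, a box plus the Minkowski average of $O(\log n)$ of its base polyhedra is within a factor 6 of $P$.

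## 1. Introduction

Let $V$ be a finite set with $n=|V|\ge2$. A *signed subset* of $V$ is a pair $(X,Y)$ of disjoint subsets, identified with the vector $\chi_X-\chi_Y$. On the set $3^V$ of signed subsets we have the operations
$$u\sqcup u'=\operatorname{sgn}(u+u'),\qquad u\sqcap u'=u+u'-(u\sqcup u'), \tag{1.1}$$
where the sign is taken componentwise. A *bisubmodular system* $(\mathcal F,f)$ consists of a family $\mathcal F\subseteq3^V$, containing $0$ and closed under both operations, and a function $f:\mathcal F\to\mathbf R$ such that $f(0)=0$ and
$$f(u)+f(u')\ge f(u\sqcup u')+f(u\sqcap u')\qquad(u,u'\in\mathcal F). \tag{1.2}$$
Its polyhedron is
$$P=\mathrm P_*(f)=\{x\in\mathbf R^V\mid \forall u\in\mathcal F:\ \langle u,x\rangle\le f(u)\}. \tag{1.3}$$
The members of $\{\pm1\}^V$ are called *orthants*. The system is *balanced* if $\tau,-\tau\in\mathcal F$ for some orthant $\tau$.

Balanced systems were introduced by Ando, Fujishige and Naitoh [3], who related them to base polyhedra in two ways. One reflected base polyhedron has the same characteristic cone as $P$. Moreover, $P$ is the convex hull of the reflected base polyhedra of all the orthants in $\mathcal F$. Thus one base polyhedron describes $P$ at infinity, while up to $2^n$ of them describe it exactly.

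In this paper we ask how closely one base polyhedron can describe the whole of $P$. Since a base polyhedron lies in a hyperplane, we allow one extra coordinate and project it away. The result is a *generalized polymatroid*. Let $\rho(f)$ be the infimum of the numbers $\lambda\ge1$ such that
$$P\subseteq Q\subseteq\lambda P+t \tag{1.4}$$
for some vector $t$ and some reflection $Q$ of a generalized polymatroid.

The earlier comparisons of the two classes that we know of concern exact representation. Cut functions of bidirected networks come from submodular functions on a doubled ground set [3]. Kolmogorov [12] found a bisubmodular function on four elements that does not arise in this way. Duchamp's delta-matroid with no enveloping matroid (see [6, Section 6]) is an obstruction of the same kind. Multiplicative approximation between classes of ordinary submodular functions, without translations, was studied by Devanur, Dughmi, Schwartz, Sharma and Singh [5]. We know of no earlier bound on $\rho(f)$.

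Section 2 collects the facts that we need.

In Section 3 we attach a generalized polymatroid to each orthant and prove $\rho(f)\le2$ for centrally symmetric balanced systems. This applies to bidirected networks with finite capacities.

In Section 4 we prove the main result: $\rho(f)=O(\log n)$ for every balanced system. The central step compares the widths of $P$ with the boxes inscribed in it. It is an analogue of Steinhagen's inequality between width and inradius [14], with only a logarithmic loss.

In Section 5 we show that the worst value of $\rho(f)$ for hypergraphic systems is $\Theta(\sqrt{\log n})$. For general balanced systems the worst value therefore has order between $\sqrt{\log n}$ and $\log n$. We do not close this gap.

In Section 6 we show that $O(\log n)$ base polyhedra and one box give a constant factor for every balanced system.

These are existence results, and we have not optimized the constants in Sections 4–6.

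## 2. Definitions and Preliminaries

The unit vectors of $\mathbf R^V$ are denoted by $e_v$. The *roots* are the vectors $\pm e_v$ and $\pm e_v\pm e_{v'}$ with $v\ne v'$. Up to sign there are $n^2$ of them. For $\beta\in\mathbf R_+^V$ we write $[-\beta,\beta]$ for the box $\{x\mid-\beta\le x\le\beta\}$. The support function of a polyhedron $Q$ is $h_Q(w)=\sup_{x\in Q}\langle w,x\rangle$, and we put $h=h_P$.

The *reflection by* an orthant $\tau$ multiplies each coordinate $x(v)$ by $\tau(v)$. Reflections and translations preserve bisubmodular polyhedra, balancedness and $\rho$.

### 2.1. Bisubmodular polyhedra

Throughout, $\mathcal F$ is assumed to contain an orthant, and we put $f(u)=+\infty$ for $u\notin\mathcal F$. We write $u\sqsubseteq u'$ if $u\sqcap u'=u$. Taking signed level sets gives each $w\in\mathbf R^V$ a *chain decomposition*
$$w=\sum_j\lambda_ju_j,\qquad \lambda_j>0,\quad u_1\sqsubseteq u_2\sqsubseteq\cdots. \tag{2.1}$$
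The next lemma summarizes the greedy algorithm and standard properties of base polyhedra (see [2], [3, Section 2] and [9]).

**Lemma 2.1:** *The polyhedron $P$ is nonempty, and the following hold.*

(a) *For $w$ as in (2.1), $h(w)=\sum_j\lambda_jf(u_j)$. In particular, $h=f$ on $3^V$.*

(b) *For an orthant $\sigma\in\mathcal F$, the face $B_\sigma$ of $P$ maximizing $\langle\sigma,\cdot\rangle$ is a reflected base polyhedron. For $\sigma=(V,\emptyset)$ it is the base polyhedron of $X\mapsto f(X,\emptyset)$.*

(c) *For such $\sigma$ and any $x\in P$, some $b\in B_\sigma$ satisfies $\sigma(v)b(v)\ge\sigma(v)x(v)$ for all $v$.* □

We refer to (a) by saying that $h$ is *additive along chains*. The following is also known (cf. [2]).

**Lemma 2.2:** *At each point of a face of $P$, the cone of feasible directions of that face is generated by roots.*

(Proof) The signed subsets tight at $x\in P$ form a $\{\sqcup,\sqcap\}$-closed family. By the signed Birkhoff theorem [3, Theorem 2.1], this family is $\{u\mid\forall\alpha\in A:\langle\alpha,u\rangle\le0\}$ for some set $A$ of roots. A root never takes both a positive and a negative value on a chain. Hence, by (2.1), the tight signed subsets generate the cone $\{w\mid\forall\alpha\in A:\langle\alpha,w\rangle\le0\}$. Its polar is the cone of feasible directions of $P$ at $x$, and is generated by $A$. The corresponding cone for a face of $P$ is a face of this polar. □

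### 2.2. Generalized polymatroids

Let $g_+,g_-:2^V\to\mathbf R\cup\{+\infty\}$ be submodular functions that vanish at $\emptyset$ and satisfy
$$g_+(X)+g_-(Y)\ge g_+(X-Y)+g_-(Y-X)\qquad(X,Y\subseteq V). \tag{2.2}$$
Then
$$\{x\mid\forall X\subseteq V:\ -g_-(X)\le x(X)\le g_+(X)\} \tag{2.3}$$
is a generalized polymatroid. These polyhedra are exactly the projections of base polyhedra on $n+1$ elements along one coordinate. They are bisubmodular, and their support function at $(X,Y)\in3^V$ equals $g_+(X)+g_-(Y)$ (see [8] and [9, Section 3.5]).

If $Q$ is the reflection of (2.3) by $\tau$, we call $\tau$ an *orientation* of $Q$. We then have
$$h_Q(u)=h_Q(u\sqcap\tau)+h_Q(u\sqcap(-\tau))\qquad(u\in3^V). \tag{2.4}$$

**Lemma 2.3:** *A bounded reflected generalized polymatroid $Q$ of orientation $\tau$ contains a translate of a box $[-\beta,\beta]$ with $2\beta(V)=h_Q(\tau)+h_Q(-\tau)$.*

(Proof) Assume $\tau=(V,\emptyset)$. By Lemma 2.1(c) there are points $b'\le b$ of $Q$ that minimize and maximize $x(V)$, respectively. Every $x$ with $b'\le x\le b$ satisfies the inequalities in (2.3). □

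## 3. Orthants and Centrally Symmetric Polyhedra

For an orthant $\tau$ define
$$Q_\tau=\{x\mid\langle u,x\rangle\le f(u)\text{ whenever }u\sqsubseteq\tau\text{ or }u\sqsubseteq-\tau\}. \tag{3.1}$$
Clearly $P\subseteq Q_\tau$. Since $u=(u\sqcap\tau)+(u\sqcap(-\tau))$, we also have
$$\langle u,x\rangle\le f(u\sqcap\tau)+f(u\sqcap(-\tau))\qquad(x\in Q_\tau,\ u\in3^V). \tag{3.2}$$

**Lemma 3.1:** *$Q_\tau$ is a reflected generalized polymatroid of orientation $\tau$.*

(Proof) Assume $\tau=(V,\emptyset)$. The functions $g_+(X)=f(X,\emptyset)$ and $g_-(Y)=f(\emptyset,Y)$ are submodular. To check (2.2), suppose that its left-hand side is finite, and put $X'=X-Y$ and $Y'=Y-X$. Then $(X',Y')=(X,\emptyset)\sqcup(\emptyset,Y)\in\mathcal F$, and (1.2) gives
$$\begin{aligned}
f(X,\emptyset)+f(X',Y')&\ge f(X',\emptyset)+f(X,Y'),\\
f(\emptyset,Y)+f(X',Y')&\ge f(\emptyset,Y')+f(X',Y),\\
f(X,Y')+f(X',Y)&\ge2f(X',Y').
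\end{aligned}$$
All the terms are finite, and the sum of these inequalities is (2.2). □

The next lemma tells us which orthant to choose. It is a counterpart of the autarky property [12, Proposition 12], which concerns minimizers over all signed subsets.

**Lemma 3.2:** *If $\sigma$ minimizes $f$ among the orthants, then $f(u\sqcap\sigma)\le f(u)$ for every $u\in3^V$.*

(Proof) Assume $\sigma=(V,\emptyset)$ and $u=(X,Y)\in\mathcal F$. With $W=V-Y$ we have $(W,\emptyset)=u\sqcup\sigma\in\mathcal F$, and
$$f(X,Y)+f(W,\emptyset)\ge f(X,\emptyset)+f(W,Y).$$
Since $(W,Y)$ is an orthant,
$$2f(W,Y)\ge f(W,Y)+f(V,\emptyset)\ge2f(W,\emptyset).$$
Therefore $f(X,Y)\ge f(X,\emptyset)$. □

**Theorem 3.3:** *If $(\mathcal F,f)$ is balanced and $P$ is centrally symmetric, then $\rho(f)\le2$. Equality holds for the cross-polytope $\operatorname{conv}\{\pm e_v\mid v\in V\}$.*

(Proof) Translate $P$ so that $P=-P$. If $\tau$ minimizes $f$ among the orthants, so does $-\tau$. By (3.2) and Lemma 3.2 we get $Q_\tau\subseteq2P$.

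Now let $P$ be the cross-polytope and suppose that (1.4) holds. As $P$ is invariant under reflections, we may assume that $Q$ has orientation $(V,\emptyset)$. Let $u=e_v-e_{v'}$ with $v\neq v'$. By (2.4), both $h_Q(u)$ and $h_Q(-u)$ are at least 2. Their sum is at most $\lambda(h(u)+h(-u))=2\lambda$. Hence $\lambda\ge2$. □

Consider a bidirected network with finite capacities $c(a)$ and arc boundaries $\partial a$. Its set of flow boundaries $\partial\Phi=\sum_a[0,c(a)]\partial a$ is centrally symmetric. By [3, Theorem 4.5] it is the polyhedron of the bisubmodular cut function
$$f(u)=\sum_ac(a)\max\{\langle\partial a,u\rangle,0\}.$$

**Corollary 3.4:** *Reflect a bidirected network with finite capacities so as to minimize the total capacity of the arcs with $\partial a=\pm(e_v+e_{v'})$. Add a vertex $r$, and replace each such arc by two arcs of capacity $c(a)$ with boundaries $\pm(e_v-e_r)$ and $\pm(e_{v'}-e_r)$. Let $Q$ be the set of flow boundaries of the resulting directed network, with the coordinate $r$ omitted. Then $\partial\Phi\subseteq Q\subseteq2\,\partial\Phi+t$ for some $t$.*

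(Proof) After centering, the cut function is $\frac12\sum_ac(a)|\langle\partial a,u\rangle|$. By the choice of reflection, $\tau=(V,\emptyset)$ minimizes it among the orthants. The directed network has cut value $f(X,\emptyset)$ at $X\subseteq V$ and $f(\emptyset,Y)$ at $(V-Y)\cup\{r\}$. Its flow boundaries form the base polyhedron of its cut function, so $Q=Q_\tau$. The proof of Theorem 3.3 now applies. □

Balancedness cannot simply be dropped from our question. Let $P$ be the cone generated by $e_1+e_2$, $e_2+e_3$ and $e_1+e_3$, which is the polyhedron of an unbalanced system. Under (1.4), $h$ and $h_Q$ are finite at the same vectors. Two entries of the orientation $\tau$ agree, say the first two. The vector $u=(1,-1,-1)$ has $h(u)=0$. However, one of $u\sqcap(\pm\tau)$ begins with $(1,0)$ and is unbounded on $P$. This contradicts (2.4), so $\rho(f)=+\infty$.

## 4. Inscribed Boxes and the Logarithmic Bound

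A random member $u$ of $\mathcal F$ is called *centered* if $\mathrm E\,u=0$. Its *marginals* are
$$p(v)=\Pr[u(v)=1]=\Pr[u(v)=-1].$$
Note that $\mathrm Ef(u)\ge\mathrm E\langle u,x\rangle=0$ for any $x\in P$.

Until the end of Theorem 4.4 we fix $\beta\in\mathbf R_+^V$ such that
$$[-\beta,\beta]\subseteq P-P. \tag{4.1}$$
Equivalently, the width $h(w)+h(-w)$ is at least $\sum_v\beta(v)|w(v)|$ for every $w$. We also put
$$k=\lceil50\ln(2n^2)\rceil,\qquad\gamma=1/25. \tag{4.2}$$

**Lemma 4.1:** *Let $y$ be a point of a face $P'$ of $P$, and let $u\in\mathcal F$. Some maximizer $y'$ of $\langle u,\cdot\rangle$ over $P'$ satisfies*
$$\|y'-y\|_1\le2(f(u)-\langle u,y\rangle).$$

(Proof) The set $C=\{x\in P'\mid\|x-y\|_1\le2\langle u,x-y\rangle\}$ contains $y$. It is compact because $\langle u,x\rangle\le f(u)$ on $P$. Let $y'$ maximize $\langle u,\cdot\rangle$ over $C$. Then $y'$ satisfies the required inequality.

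Suppose that $y'$ is not a maximizer over $P'$. Lemma 2.2 gives a root $\alpha$ and $\delta>0$ with $y'+\delta\alpha\in P'$ and $\langle u,\alpha\rangle\ge1$. Since $\|\alpha\|_1\le2$, this point lies in $C$, a contradiction. □

The next proof passes to smaller faces by one random cut at a time. This step is in the spirit of Razborov's bound on submodular complexity measures [13].

**Lemma 4.2:** *Let $u$ be centered with marginals $p$, and let $U=\{v\mid p(v)\ge\gamma\}$. Then*
$$\beta(U)\le200k\,\mathrm Ef(u).$$

(Proof) Put $\varepsilon=\mathrm Ef(u)$, and let $u_0,u_1,\dots,u_k$ be independent copies of $u$. Say that a root *survives* if it is orthogonal to $u_1,\dots,u_k$. Let $L$ be the linear span of the surviving roots. We estimate the $\ell_1$-distance from a suitable point to $L$ in two ways.

*The upper estimate:* Let $P_0=P$, and for $j=1,\dots,k$ let $P_j$ be the face of $P_{j-1}$ maximizing $\langle u_j,\cdot\rangle$. Fix $y_0\in P$. Lemma 4.1 gives points $y_j\in P_j$, depending only on $u_1,\dots,u_j$, with
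$$\mathrm E\|y_j-y_{j-1}\|_1\le2\,\mathrm E\bigl(f(u_j)-\langle u_j,y_{j-1}\rangle\bigr)=2\varepsilon.$$
Here we used that $u_j$ is centered and independent of $y_{j-1}$. Thus each fixed point of $P$ has expected distance at most $2k\varepsilon$ from $P_k$.

All of $u_1,\dots,u_k$ are constant on $P_k$, so $P_k-P_k\subseteq L$ by Lemma 2.2. Consequently,
$$\mathrm E\operatorname{dist}_1(z,L)\le4k\varepsilon\qquad\text{for each fixed }z\in P-P. \tag{4.3}$$
Now define $z(v)=\beta(v)u_0(v)$ for $v\in U$, and $z(v)=0$ otherwise. This random vector lies in $P-P$ by (4.1) and is independent of $L$. Hence the bound (4.3) holds for it too.

*The lower estimate:* For a root $\alpha$ put $d(\alpha)=\mathrm E|\langle\alpha,u\rangle|$. If $d(\alpha)>\gamma$, then $\Pr[\langle\alpha,u\rangle\ne0]>\gamma/2$. Such a root survives with probability at most $e^{-k\gamma/2}\le1/(2n^2)$. Therefore, with probability at least $1/2$,
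$$d(\alpha)\le\gamma\quad\text{for every surviving root }\alpha. \tag{4.4}$$
Fix $u_1,\dots,u_k$ satisfying (4.4). Partition $V$ into classes, putting two elements together when their columns $(u_1(v),\dots,u_k(v))$ agree up to sign.

Consider a class $C$ that meets $U$, and choose $r\in C\cap U$. Since $d(e_r)\ge2\gamma$, the column of $r$ is nonzero. For $v\in C$ let $s_C(v)$ be the sign such that the column of $v$ is $s_C(v)$ times that of $r$. Put $s_C(v)=0$ outside $C$.

A surviving root whose support meets $C$ has the form $s_C(v)e_v-s_C(v')e_{v'}$ with $v,v'\in C$. Hence $s_C$ is orthogonal to $L$. The vectors $s_C$ have disjoint supports, so
$$\operatorname{dist}_1(z,L)\ge\sum_C|\langle s_C,z\rangle|, \tag{4.5}$$
where $C$ runs over the classes meeting $U$. By the triangle inequality,
$$|\langle s_C,z\rangle|\ge\sum_{v\in C\cap U}\beta(v)\bigl(|u_0(r)|-|s_C(v)u_0(v)-u_0(r)|\bigr).$$
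The vector $s_C(v)e_v-e_r$ is zero or a surviving root. By (4.4), the expectation of the right-hand side over $u_0$ is at least $(2\gamma-\gamma)\beta(C\cap U)$.

Summing over $C$ and using the probability of (4.4), we obtain $\mathrm E\operatorname{dist}_1(z,L)\ge\gamma\beta(U)/2$. Together with (4.3), this proves the lemma. □

Marginals may be arbitrarily small. The operations $\sqcup$ and $\sqcap$ allow us to treat all their scales with no further loss.

**Lemma 4.3:** *If $u$ is centered with marginals $p$, then $\langle\beta,p\rangle\le200k\,\mathrm Ef(u)$.*

(Proof) Put $u^0=u$. Given $u^s$, take an independent copy $\bar u^s$ and define
$$u^{s+1}=u^s\sqcup\bar u^s,\qquad m^s=u^s\sqcap\bar u^s.$$
All these random signed subsets lie in $\mathcal F$ and are centered. By (1.2),
$$\mathrm Ef(m^s)\le2\,\mathrm Ef(u^s)-\mathrm Ef(u^{s+1}).$$
These expectations are nonnegative, so telescoping gives
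$$\sum_{s\ge0}2^{-s-1}\mathrm Ef(m^s)\le\mathrm Ef(u). \tag{4.6}$$

The marginals $p_s$ of $u^s$ satisfy $p_{s+1}=2p_s-3p_s^2$, whence
$$1-3p_s(v)=(1-3p(v))^{2^s}. \tag{4.7}$$
Let $U_s=\{v\mid3p(v)\ge2^{-s}\}$. For $v\in U_s$ the right-hand side of (4.7) is at most $e^{-1}$. This is immediate if $3p(v)\le1$. Otherwise $1<3p(v)\le3/2$, and the value is negative for $s=0$ and at most $1/4$ for $s\ge1$.

Thus $p_s(v)>1/5$ on $U_s$. The marginals of $m^s$ are $p_s(v)^2$, so Lemma 4.2 gives
$$\beta(U_s)\le200k\,\mathrm Ef(m^s). \tag{4.8}$$

If $p(v)>0$, let $s_0$ be the least index with $v\in U_{s_0}$. Either $s_0=0$ or $2^{-s_0}>3p(v)/2$. In both cases
$$\sum_{s:\,v\in U_s}2^{-s-1}=2^{-s_0}\ge p(v).$$
Multiply (4.8) by $2^{-s-1}$, sum over $s$, and apply (4.6). □

**Theorem 4.4:** *Suppose that $\mathcal F$ contains an orthant. If $P-P$ contains $[-\beta,\beta]$, then $P$ contains a translate of $\frac1K[-\beta,\beta]$, where $K=400k=O(\log n)$.*

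(Proof) We need a vector $t$ such that
$$\langle u,t\rangle\le f(u)-\frac1K\sum_v\beta(v)|u(v)|\qquad(u\in\mathcal F). \tag{4.9}$$
By Farkas' lemma, it exists if the right-hand side has nonnegative expectation for every centered $u$. This expectation is $\mathrm Ef(u)-\frac2K\langle\beta,p\rangle$, which is nonnegative by Lemma 4.3. □

We can now prove the main theorem. The orthant to use is one along which $P$ is thinnest.

**Theorem 4.5:** *Let $(\mathcal F,f)$ be balanced, and let $\tau$ minimize $f(\tau)+f(-\tau)$ among the orthants. Then, for some vector $t'$,*
$$P\subseteq Q_\tau\subseteq(K+2)P+t'. \tag{4.10}$$
*In particular, $\rho(f)=O(\log n)$.*

(Proof) Put $\omega(u)=f(u)+f(-u)$. This function is bisubmodular on $\mathcal F\cap(-\mathcal F)$, a family that contains $\pm\tau$ by balancedness. Comparing support functions through Lemma 2.1(a), we get $\mathrm P_*(\omega)=P-P$.

Assume $\tau=(V,\emptyset)$. Applying Lemma 2.1(c) twice to one point of $P$, choose $b\in B_\tau$ and $b'\in B_{-\tau}$ with $b'\le b$. Put
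$$\beta=(b-b')/2,\qquad z=(b+b')/2.$$
Both $\tau$ and $-\tau$ minimize $\omega$ among the orthants. Hence Lemma 3.2 gives, for each $(X,Y)\in3^V$,
$$2\beta(X)\le\omega(X,\emptyset)\le\omega(X,Y),\qquad2\beta(Y)\le\omega(\emptyset,Y)\le\omega(X,Y).$$
Thus $\beta(X)+\beta(Y)\le\omega(X,Y)$, which is (4.1). By Theorem 4.4 some $t$ satisfies (4.9).

Let $u=(X,Y)\in\mathcal F$. Applying (1.2) to $u$ and $\pm\tau$, we have
$$\begin{aligned}
f(X,\emptyset)&\le f(u)+f(V,\emptyset)-f(V-Y,\emptyset)\le f(u)+b(Y),\\
f(\emptyset,Y)&\le f(u)+f(\emptyset,V)-f(\emptyset,V-X)\le f(u)-b'(X).
\end{aligned}$$
For $x\in Q_\tau$, it follows from (3.2) and (4.9) that
$$\begin{aligned}
\langle u,x\rangle&\le2f(u)+\beta(X)+\beta(Y)-\langle u,z\rangle\\
&\le(K+2)f(u)-\langle u,z+Kt\rangle.
\end{aligned}$$
This is (4.10) with $t'=-z-Kt$. □

For a bidirected network in which every arc has two tails, finding this orthant is the maximum cut problem. The proof therefore does not supply an efficient algorithm.

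## 5. Hypergraphic Systems

Let $\tilde V=\{\pm e_v\mid v\in V\}$. We call a system *hypergraphic* if its polyhedron is a translate of
$$\sum_{\emptyset\ne H\subseteq\tilde V}c_H\operatorname{conv}(H),\qquad c_H\ge0. \tag{5.1}$$
Every polytope (5.1) is bisubmodular. Indeed, $w\mapsto\max_{a\in H}\langle w,a\rangle$ is additive along chains, since the members of a chain order $\tilde V$ compatibly. It is also sublinear, so (1.2) follows from $u+u'=(u\sqcup u')+(u\sqcap u')$.

These systems have $\mathcal F=3^V$ and are therefore balanced. Bidirected networks with finite capacities correspond to the case $|H|=2$.

We use the following standard consequence of Harper's vertex-isoperimetric theorem [10] (see also [11]). There is an absolute constant $c_0\in(0,1/4]$ such that every subset of the cube $\{\pm1\}^m$ of density between $1/4$ and $1/2$ has at least $c_02^m/\sqrt m$ neighbors outside it. Feige, Hajiaghayi and Lee [7] used this feature of the cube to obtain an integrality gap for vertex separators. Our example is built on the same feature.

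**Theorem 5.1:** *For every $n\ge2$ there is a hypergraphic system on $n$ elements with*
$$\rho(f)\ge\frac{c_0}{2}\sqrt{\log_2n}.$$

(Proof) Choose $m$ with $2^{m-1}\le n<2^m$, and $V_0\subseteq V$ with $|V_0|=2^{m-1}$. Identify the cube $\{\pm1\}^m$ with $\{\pm e_v\mid v\in V_0\}$ so that antipodal points correspond to opposite vectors. Vectors supported on $V_0$ then correspond to odd functions on the cube.

For a point $a$ of the cube, let $H_a$ consist of $a$ and all the points obtained from it by changing one entry from $+1$ to $-1$. Put $P=\sum_a\operatorname{conv}(H_a)\subseteq\mathbf R^V$.

Define odd functions $w_j(a)=a_j$ for $1\le j\le m$, and put $w_0=-\sum_{j=1}^mw_j$. On $H_a$, the maximum of $w_j$ is $a_j$ for $j\ge1$, and the maximum of $w_0$ is at most $2-\sum_ja_j$. Thus
$$\sum_{j=0}^mw_j=0,\qquad\sum_{j=0}^mh(w_j)\le2^{m+1}. \tag{5.2}$$

Suppose that (1.4) holds with $Q$ of orientation $\tau$. Regard $\tau$ as an odd $\{\pm1\}$-valued function on the cube, and let
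$$Z=\{a\mid\tau\text{ is not constant on }H_a\}.$$
Then $h(\tau)+h(-\tau)=2|Z|$. By Lemma 2.3, $Q$ contains a translate of a box $[-\beta,\beta]$ with $\beta(V)\ge|Z|$. Since $Q\subseteq\lambda P+t$, the vector $\beta$ vanishes outside $V_0$. The translations cancel when we sum over $w_0,\dots,w_m$, so (5.2) yields
$$\lambda2^{m+1}\ge\sum_{j=0}^mh_Q(w_j)\ge\sum_{j=0}^m\sum_v\beta(v)|w_j(v)|\ge m|Z|. \tag{5.3}$$

It remains to show that $|Z|\ge c_02^m/\sqrt m$. We may assume $|Z|\le2^m/4$. Since $\tau$ is odd, the set $A=\{a\mid\tau(a)=1\}-Z$ has density between $1/4$ and $1/2$. Every edge of the cube along which $\tau$ changes has its upper end in $Z$. Hence all the neighbors of $A$ outside $A$ lie in $Z$, and Harper's theorem gives the claim. By (5.3), $\lambda\ge c_0\sqrt m/2$. □

To match this bound we use the symmetric form, due to Agarwal, Charikar, Makarychev and Makarychev [1], of the structure theorem of Arora, Rao and Vazirani [4].

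**Theorem 5.2** ([1], [4]): *There is an absolute constant $c_1>0$ with the following property. Let $\xi_1,\dots,\xi_N$ $(N\ge2)$ be unit vectors, not necessarily distinct, such that the squared distances among the $\pm\xi_i$ satisfy the triangle inequality. Then there are a set $I$ of at least $c_1N$ indices and signs $s_i$ such that*
$$\|s_i\xi_i+s_j\xi_j\|^2\ge c_1/\sqrt{\ln N}\qquad(i,j\in I).$$
□

**Theorem 5.3:** *Every hypergraphic system satisfies $\rho(f)=O(\sqrt{\log n})$.*

(Proof) It suffices to prove Lemma 4.2 with $O(\sqrt{\log n})$ in place of $200k$, since the rest of Section 4 uses that lemma only through its constant. Assume (4.1), let $u$, $U$ and $\varepsilon$ be as in that lemma, and suppose $\beta(U)>0$. We may take $P$ to be (5.1).

Define a semimetric on $\tilde V$ by $d(a,a')=\mathrm E|\langle u,a-a'\rangle|$. As $u$ is centered,
$$\mathrm E\max\{\langle u,a\rangle,\langle u,a'\rangle\}=d(a,a')/2.$$
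Consequently,
$$\sum_Hc_H\operatorname{diam}_d(H)\le2\varepsilon. \tag{5.4}$$

Take an infinite sequence $u_1,u_2,\dots$ of independent copies of $u$. For $a=\pm e_v$ with $v\in U$, let $\xi(a)$ be the first nonzero value of $\langle u_j,a\rangle$. These $\{\pm1\}$-valued random variables are unit vectors in $L^2$ with $\xi(-a)=-\xi(a)$. Their squared distances $4\Pr[\xi(a)\ne\xi(a')]$ satisfy the triangle inequality.

At the first index where $\langle u_j,a\rangle$ and $\langle u_j,a'\rangle$ are not both zero, they differ with probability at most $d(a,a')/(2\gamma)$. If they agree there, then $\xi(a)=\xi(a')$. Hence
$$\|\xi(a)-\xi(a')\|^2\le50\,d(a,a'). \tag{5.5}$$

Apply Theorem 5.2 to $\lfloor2n\beta(v)/\beta(U)\rfloor$ copies of $\xi(e_v)$ for each $v\in U$. The total number of vectors is between $n$ and $2n$. By (5.5) we obtain $S\subseteq\tilde V$ with
$$d(S,-S)\ge\Delta:=\frac{c_1}{50\sqrt{\ln(2n)}},$$
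whose underlying elements have total $\beta$-weight at least $c_1\beta(U)/2$.

The function $a\mapsto d(a,-S)-d(a,S)$ is odd, so it equals $\langle w,a\rangle$ for some $w\in\mathbf R^V$. It is 2-Lipschitz with respect to $d$ and is at least $\Delta$ on $S$. By (4.1) and (5.4),
$$\frac{c_1\Delta}{2}\beta(U)\le\sum_v\beta(v)|w(v)|\le h(w)+h(-w)\le2\sum_Hc_H\operatorname{diam}_d(H)\le4\varepsilon.$$
Thus $\beta(U)=O(\sqrt{\log n})\,\varepsilon$. □

## 6. Minkowski Averages of Base Polyhedra

By Theorem 5.1, one orientation cannot always give a constant factor. We now show that logarithmically many of the base polyhedra in [3, Theorem 3.3] do, once a box is added.

**Theorem 6.1:** *Let $(\mathcal F,f)$ be balanced and put $l=\lceil18\ln(4n)\rceil$. There are orthants $\sigma_1,\dots,\sigma_l\in\mathcal F$ and a bounded axis-parallel box $D$ such that*
$$R=D+\frac1l\sum_{j=1}^lB_{\sigma_j} \tag{6.1}$$
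*contains a translate of $\frac13P$ and is contained in a translate of $2P$.*

(Proof) Consider the linear program in $z\in\mathbf R^V$ and $r\in\mathbf R$:
$$\text{maximize }r\quad\text{subject to}\quad\langle\sigma,z\rangle+r\le f(\sigma)\ \text{ for all orthants }\sigma\in\mathcal F.$$
It is feasible, and it is bounded because $\mathcal F$ contains opposite orthants. Translate $P$ so that $z=0$ is optimal. An optimal dual solution is the distribution of a centered random orthant $\sigma$. By complementary slackness, every value of $\sigma$ minimizes $f$ among the orthants.

For $u\in\mathcal F$ we have $\mathrm E(u\sqcap\sigma)=u/2$. Lemma 3.2 and the convexity of $h$ give
$$f(u)\ge\mathrm Ef(u\sqcap\sigma)\ge f(u)/2.$$
Hence $f\ge0$, that is, $0\in P$.

Draw $l$ independent copies of $\sigma$. By Hoeffding's inequality, a given sign occurs at a given element fewer than $l/3$ times with probability at most $e^{-l/18}\le1/(4n)$. We can therefore fix $\sigma_1,\dots,\sigma_l$ so that each sign occurs at each element at least $l/3$ times.

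For a nonzero $u\in3^V$, the vector $\frac1l\sum_j(u\sqcap\sigma_j)$ has sign pattern $u$, and its nonzero entries have absolute value at least $1/3$. Thus $u$ has coefficient at least $1/3$ in its chain decomposition. Since $f\ge0$, convexity and Lemma 2.1(a) give
$$\frac1l\sum_jf(u\sqcap\sigma_j)\ge\frac13f(u)\qquad(u\in3^V). \tag{6.2}$$

By Lemma 2.1(c), choose $b_j\in B_{\sigma_j}$ with $\sigma_j(v)b_j(v)\ge0$ for all $v$. Let $D_j$ be the box with opposite corners $0$ and $b_j$, and put $D=\frac1l\sum_jD_j$. By Lemma 3.2,
$$h_{D_j}(u)=\langle u\sqcap\sigma_j,b_j\rangle\le f(u\sqcap\sigma_j)\le f(u).$$
Hence $D_j\subseteq P$. Since also $B_{\sigma_j}\subseteq P$, we get $R\subseteq2P$.

For the other inclusion we claim that
$$h_{B_{\sigma_j}}(u)+h_{D_j}(u)\ge f(u\sqcap\sigma_j)+\langle u,b_j\rangle\qquad(u\in3^V). \tag{6.3}$$
To check this, assume $\sigma_j=(V,\emptyset)$ and $u=(X,Y)$. Then $h_{D_j}(u)=b_j(X)$, while the greedy formula for base polyhedra gives
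$$h_{B_{\sigma_j}}(u)=f(X,\emptyset)+f(V-Y,\emptyset)-f(V,\emptyset)\ge f(X,\emptyset)-b_j(Y).$$
This proves (6.3).

With $\bar b=\frac1l\sum_jb_j$, inequalities (6.2) and (6.3) show that $h_R(u)\ge\frac13h(u)+\langle u,\bar b\rangle$ on $3^V$. Every summand of $R$ is a bisubmodular polyhedron, so both sides are additive along chains. The inequality therefore holds on all of $\mathbf R^V$, and $\frac13P+\bar b\subseteq R$. □
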